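# Optimal Rates for Lévy Measure Decompositions of the Beta and Gamma Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Carin (2012) wrote the Lévy measures of the beta and gamma processes as infinite sums of proper beta and gamma distributions. Keeping $K$ terms of their sums leaves an error of order at least $1/K$. We give explicit exact decompositions of the same form whose error is $e^{-\Theta(\sqrt K)}$. These decompositions are also asymptotically optimal in the number of atoms: their error, divided by the least error possible with the same expected number of atoms, tends to one. We then prove that no decomposition into conjugate distributions improves on the order $\sqrt K$. For the gamma process we determine the best error after $K$ terms up to a polynomial factor; it is $e^{-\pi\sqrt{2K}}$. All results extend to the stable-beta and generalized gamma processes.

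## 1. Introduction

The beta process (Hjort, 1990) and the gamma process are standard priors for latent features and counts. Both have infinitely many atoms, so computation usually starts from a series representation. Kingman (1967) showed how to obtain one: split the Lévy measure into finite pieces and superpose the corresponding Poisson processes. This is most useful when each piece is a beta or gamma distribution, since the jumps are then easy to sample and have conjugate posteriors.

Theorems 1 and 2 of (Wang & Carin, 2012) are decompositions of this kind. The size-biased representations of (James, 2017), (Broderick et al., 2018) and (Campbell et al., 2019) extend the idea to general priors and likelihoods. Their truncation errors decay polynomially in the number of terms. Other representations are more accurate, but are not countable sums of fixed conjugate distributions. Examples are the stick-breaking construction of (Paisley et al., 2010) and the inverse Lévy series of (Ferguson & Klass, 1972), which lists the atoms by size and is therefore the most economical in atoms.

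In this paper we determine how fast a conjugate decomposition can converge. Write $\sigma\in[0,1)$ for the discount parameter, which is zero for the ordinary processes, and put $\alpha=1-\sigma$. The contributions are as follows.

- We construct exact conjugate decompositions with error at most $\exp\{-(\log 2-o(1))\sqrt{2\alpha K}\}$ after $K$ terms. The order in the constructions cited above is $K^{-\alpha}$ at best.

- The same decompositions attain the least possible error for their expected number of atoms, up to a factor $1+o(1)$. Conjugacy therefore costs nothing asymptotically in this respect.

- Every conjugate decomposition has error at least $K^{-C}e^{-\pi\sqrt{2\alpha K}}$. For gamma processes this bound is attained for each $K$, up to a polynomial factor. For beta processes we determine the best exponent within a factor $\sqrt2$.

Complete proofs are given in the Supplementary Material.

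## 2. Background

### 2.1. Lévy measures

We consider completely random measures $\sum_i x_i\delta_{\omega_i}$, where the points $(x_i,\omega_i)$ form a Poisson process with mean measure $\nu$. If $\nu=\sum_i\nu_i$, such a measure is in law a sum of independent ones with Lévy measures $\nu_i$.

Let $\mu$ be a diffuse measure on $\Omega$ with mass $\gamma\in(0,\infty)$. The stable-beta process (Teh & Görür, 2009) has Lévy measure

$$\nu(dx,d\omega)=\frac{x^{-1-\sigma}(1-x)^{c+\sigma-1}}{\mathrm B(1-\sigma,c+\sigma)}\,dx\,\mu(d\omega),\qquad 0<x<1, \tag{1}$$

where $c=c(\omega)>-\sigma$ and $\mathrm B$ is the beta function. The generalized gamma process (Brix, 1999) has Lévy measure

$$\nu(dx,d\omega)=\frac{x^{-1-\sigma}e^{-x/\theta}}{\Gamma(1-\sigma)}\,dx\,\mu(d\omega),\qquad x>0, \tag{2}$$

where $\theta=\theta(\omega)$ is bounded away from $0$ and $\infty$. We call these the *beta case* and the *gamma case*. A process is *homogeneous* if $c$ or $\theta$ is constant, and we then write $\nu(dx)$ for $\nu(dx,\Omega)$.

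### 2.2. Conjugate decompositions

The two cases share the following notation.

| | index set $\mathcal S$ | measure $\lambda$ on $\mathcal S$ | $e_s(x)$ |
|---|---|---|---|
| beta | $\{0,1,2,\dots\}$ | counting | $(1-x)^s$ |
| gamma | $[0,\infty)$ | Lebesgue | $e^{-sx}$ |

The function $x^ne_b(x)$ is the likelihood of $n$ successes and $b$ failures, or of $n$ Poisson counts in exposure $b$. A *conjugate decomposition* is an ordered series

$$1=\sum_{i\ge1}w_i\,x^{n_i}e_{b_i}(x),\qquad w_i>0,\quad n_i\in\{1,2,\dots\},\quad b_i\in\mathcal S, \tag{3}$$

valid for all jump sizes $x$. Multiplying (3) by $\nu$ writes $\nu$ as a sum of multiples of proper beta or gamma distributions.

Theorem 1 of (Wang & Carin, 2012) is the case $(w_i,n_i,b_i)=(1,1,i-1)$. For constant $\theta$, their Theorem 2 also has the form (3).

### 2.3. Truncation error

Let the process be homogeneous, and let $F_K$ be the sum of the first $K$ terms of (3). The expected discarded mass and the expected number of retained atoms are

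$$\varepsilon_K=\int x\,(1-F_K(x))\,\nu(dx),\qquad I_K=\int F_K(x)\,\nu(dx). \tag{4}$$

Up to normalization, $\varepsilon_K$ is the $\mathcal L_1$ error of Wang and Carin. It also controls the law of the data. With $J$ Bernoulli or Poisson observations, some discarded atom is observed with probability at most $1-e^{-J\varepsilon_K}$. This probability bounds the total variation error of the marginal likelihood (Campbell et al., 2019, Lemma 4.1).

We use two benchmarks. The first is $E_K$, the infimum of $\varepsilon_K$ over all conjugate decompositions. The second is

$$\varepsilon^*(I)=\int_0^y x\,\nu(dx),\qquad\text{where }\nu([y,\infty))=I. \tag{5}$$

Any rule that retains $I$ atoms on average discards expected mass at least $\varepsilon^*(I)$. Indeed, the retained atoms have a mean measure $\nu'\le\nu$ of mass $I$, and $\int(x-y)\,d\nu'\le\int_{x\ge y}(x-y)\,d\nu$. Thus (5) is a lower bound for truncations of every representation, including the inverse Lévy series.

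## 3. Beta process

### 3.1. Beta process Lévy measure decomposition

Toss a coin with success probability $x$, and let $N_k$ be the number of successes in the first $2^k$ tosses. Given integer thresholds $m_k\ge1$ with $m_k=o(2^k)$, stop at

$$\tau=\min\{k\ge0:N_k\ge m_k\}. \tag{6}$$

We sort the atoms of the process by the value of $(\tau,N_\tau)$. The number of toss sequences with $\tau\ge k$ and $N_k=h$ is given by

$$A_{0h}=\binom1h,\qquad A_{kh}=\sum_{j<m_{k-1}}A_{k-1,j}\binom{2^{k-1}}{h-j}. \tag{7}$$

There is one term for each pair $(k,h)$ with $h\ge m_k$ and $A_{kh}>0$.

The *standard scheme* takes $m_k=2+\lfloor\sqrt k\rfloor$ and lists the terms in passes. After pass $L$, the listed terms are those in

$$D_L=\{(k,h):\ 0\le k\le L,\ \ m_k\le h\le\alpha(L-k)+L^{2/3}\}. \tag{8}$$

Within pass $L$, the new terms with $k<L$ come first, in any order. Those with $k=L$ follow, in decreasing order of $h$.

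**Theorem 1** *A process $B$ with Lévy measure (1) is in law a sum $\sum_{k,h}B_{kh}$ of independent processes with finite Lévy measures*

$$\begin{aligned}\nu_{kh}(dx,d\omega)&=\mathrm{Beta}(x;\,h-\sigma,\ c+\sigma+2^k-h)\,dx\,\mu_{kh}(d\omega),\\ \mu_{kh}(d\omega)&=A_{kh}\,\frac{\mathrm B(h-\sigma,\ c+\sigma+2^k-h)}{\mathrm B(1-\sigma,\ c+\sigma)}\,\mu(d\omega).\end{aligned} \tag{9}$$

*If $B$ is homogeneous and the standard scheme is used, then as $K\to\infty$,*

$$\varepsilon_K\le\exp\{-(\log2-o(1))\sqrt{2\alpha K}\}\qquad\text{and}\qquad\frac{\varepsilon_K}{\varepsilon^*(I_K)}\to1. \tag{10}$$

Doubling the number of tosses gives the first property in (10). Letting the thresholds grow gives the second, because $N_\tau/2^\tau$ then estimates a small jump $x$ with vanishing relative error. The weights $A_{kh}$ do not depend on $c$, $\sigma$ or $\mu$.

### 3.2. Simulating the beta process

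#### 3.2.1. Superposition simulation

**Simulation procedure**: For each listed pair $(k,h)$:

1: Draw the number of atoms from $\mathrm{Poisson}(\mu_{kh}(\Omega))$;

2: Draw their locations independently from $\mu_{kh}/\mu_{kh}(\Omega)$;

3: At each location $\omega$, draw a jump from $\mathrm{Beta}(h-\sigma,\ c(\omega)+\sigma+2^k-h)$.

The gain in the number of terms is already visible with $m_k\equiv1$, for which $A_{kh}=\binom{2^{k-1}}h$ when $k\ge1$. Take $c=\gamma=1$ and $\sigma=0$. For $k\geq1$, the term $(k,h)$ has expected mass

$$\frac1{2^k+1}\binom{2^{k-1}}h\Big/\binom{2^k}h\le2^{-k-h}.$$

Keeping the terms with $k+h\le25$ uses at most $301$ terms and leaves an error of at most $26\cdot2^{-25}<10^{-6}$. The decomposition of Wang and Carin needs about $10^6$ terms for that accuracy.

#### 3.2.2. Related work

Stopping at the first success, and checking after every toss, gives the construction of (Thibaux & Jordan, 2007) and (Wang & Carin, 2012). For $\sigma=0$ it has $\varepsilon_K=c\gamma/(c+K)$ and $I_K=c\gamma\{\psi(c+K)-\psi(c)\}$, where $\psi$ is the digamma function. With $\gamma_E$ denoting Euler's constant,

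$$\nu([y,1))=c\gamma\{\log(1/y)-\psi(c)-\gamma_E+o(1)\}.$$

Hence its ratio $\varepsilon_K/\varepsilon^*(I_K)$ tends to $e^{\gamma_E}\approx1.78$.

The stick-breaking construction of (Paisley et al., 2010) has geometric error in the number of rounds, but its later rounds are not beta distributed. It has error $\gamma(c/(c+1))^K$ with $\gamma K$ atoms on average, so the corresponding ratio diverges.

The closest earlier work on efficiency is (Lee et al., 2019). They order the atoms by gamma-distributed arrival times of a fixed shape, and approach the inverse Lévy series as that shape grows. Their jumps are continuous mixtures of gamma laws, and each fixed shape loses a constant factor. Our growing thresholds build on this idea. The path counts (7) are classical in sequential binomial sampling (Girshick et al., 1946). The independent finite approximations of (Nguyen et al., 2024) replace the prior rather than decompose it, and fall outside (3).

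### 3.3. Truncation analysis

The order $\sqrt K$ in (10) cannot be improved by any choice of weights and conjugate parameters.

**Theorem 2** *For a homogeneous process with Lévy measure (1), there is a constant $C$ such that, for all large $K$,*

$$K^{-C}e^{-\pi\sqrt{2\alpha K}}\le E_K\le K^{C}e^{-\pi\sqrt{\alpha K}}. \tag{11}$$

Thus $\Theta(\log^2(1/\varepsilon))$ conjugate terms are necessary and sufficient for error $\varepsilon$.

Some restriction on the parameters is needed for such a lower bound. For $\sigma=0$, the measure $x^a\nu(dx)$ is a multiple of a single beta distribution and is dominated by $\nu$. Its error tends to zero as $a\downarrow0$, at the price of order $1/a$ atoms.

### 3.4. Posterior estimation

Suppose an atom of $B_{kh}$ is active in $j$ of $J$ Bernoulli observations. Given its label $(k,h)$, its jump has posterior

$$\mathrm{Beta}(h-\sigma+j,\ c+\sigma+2^k-h+J-j).$$

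The unobserved part of the full posterior has Lévy measure $(1-x)^J\nu$. Since the identity (3) does not involve $\nu$, the same weights $A_{kh}$ decompose this measure too.

## 4. Gamma process

### 4.1. Lévy measure decomposition

Now let $N_k$ count the points in $[0,2^k]$ of a Poisson process of rate $x/\theta$. Keep the stopping rule (6), and replace (7) by

$$A_{0h}=\frac1{h!},\qquad A_{kh}=\sum_{j<m_{k-1},\ j\le h}A_{k-1,j}\,\frac{2^{(k-1)(h-j)}}{(h-j)!}. \tag{12}$$

**Theorem 3** *A process $G$ with Lévy measure (2) is in law a sum $\sum_{k\ge0}\sum_{h\ge m_k}\Gamma_{kh}$ of independent processes with finite Lévy measures*

$$\nu_{kh}(dx,d\omega)=\mathrm{Gamma}\Big(x;\,h-\sigma,\ \frac{\theta}{2^k+1}\Big)dx\ \frac{A_{kh}\,\Gamma(h-\sigma)\,\theta^{-\sigma}}{\Gamma(1-\sigma)\,(2^k+1)^{h-\sigma}}\,\mu(d\omega), \tag{13}$$

*where the second gamma parameter is the scale. If $G$ is homogeneous and the standard scheme is used, both statements in (10) hold.*

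Simulation proceeds as in Section 3.2.1. For $\sigma=0$, every distribution in (13) already occurs in Theorem 2 of (Wang & Carin, 2012), with a different weight. The case $m_k\equiv1$ is a variant of iterating their scale-halving identity (26).

### 4.2. Truncation analysis

In the gamma case, (3) allows every gamma distribution with shape in $\{1-\sigma,2-\sigma,\dots\}$ that can be a summand of $\nu$. For this class we obtain the exact exponent.

**Theorem 4** *For a homogeneous process with Lévy measure (2),*

$$E_K=\exp\{-\pi\sqrt{2\alpha K}+O(\log K)\}. \tag{14}$$

Root-exponential rates are familiar from rational approximation (Newman, 1964) and from approximation by exponential sums (Braess & Hackbusch, 2005; 2009). Sharp term counts for approximating powers by exponential sums appear in arXiv:2612.31705. Hackmann and Kuznetsov (2016) use Gaussian quadrature to approximate Lévy processes by processes with hyperexponential jumps.

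Our upper bounds in (11) and (14) adapt the interpolation method of Braess and Hackbusch. The additional requirements here are that the sum stays below $\nu$ and extends to an exact decomposition. Our lower bound must cover terms of arbitrarily large and unequal shapes, which exponential sums do not include. It combines the classical alternation argument with a count of sign changes that follows Avendaño (2009).

## 5. Conclusions

The beta and gamma processes have exact conjugate decompositions that are optimal in two senses. They need the least possible order of terms, $\log^2(1/\varepsilon)$, and their error is asymptotically the least possible for their number of atoms.

Three questions are left open. The exponents in (11) differ by a factor $\sqrt2$. The decomposition that attains (14) depends on $K$, and we do not determine the best constant for one decomposition used at all $K$. Finally, our lower bounds do not cover parameters outside the conjugate family (3).

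# Supplementary Material

Constants $C$ depend only on the parameters of the process and may change from line to line. Except in Section A.1 the process is homogeneous, and in the gamma case we rescale the jumps so that $\theta=1$. Then $\int x\,\nu(dx)<\infty$. On $(0,1/2]$, the density of $\nu$ lies between two positive multiples of $x^{-1-\sigma}$, and it is asymptotic to a multiple of $x^{-1-\sigma}$ as $x\to0$.

## A. Proof of Theorems 1 and 3

### A.1. The decomposition

Condition on $N_{k-1}$ and use induction on $k$. The recursions (7) and (12) give

$$P_x(\tau\ge k,\ N_k=h)=\begin{cases}A_{kh}\,x^h(1-x)^{2^k-h}&\text{(beta)},\\ A_{kh}\,(x/\theta)^he^{-2^kx/\theta}&\text{(gamma)}.\end{cases}$$

For $h\ge m_k$, this equals $f_{kh}(x):=P_x(\tau=k,N_k=h)$. The ratio $N_k/2^k$ has a positive limit almost surely, and $m_k=o(2^k)$. Hence $\tau<\infty$ almost surely, and $\sum_{k}\sum_{h\ge m_k}f_{kh}(x)=1$. Multiplying by (1) or (2) and normalizing each term gives (9) and (13). Superposition gives the stated sums of processes.

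### A.2. Large overshoots

From here to the end of Section A we use the standard scheme. Let

$$O_L(x)=P_x\big(\tau\le L,\ (\tau,N_\tau)\notin D_L\big).$$

**Lemma 1** *As $L\to\infty$, $\int x\,O_L(x)\,\nu(dx)=o(2^{-\alpha L})$.*

*Proof.* Let $1\le k\le L$ and $h\ge m_k$. We first show that

$$\int x\,P_x(N_k=h)\,\nu(dx)\le Ch\,2^{-\alpha k}. \tag{15}$$

On $x\le2^{-k}$, bound the probability by one. On $2^{-k}<x\le1/2$, use $x^{-\sigma}\le2^{\sigma k}$ and $\int P_x(N_k=h)\,dx\le2^{-k}$. On $x>1/2$, the probability is at most $P_{1/2}(N_k\le h)\le8h2^{-k}$. This last inequality follows from Chebyshev's inequality when $h\le2^{k-2}$, and is trivial otherwise. Together these give (15).

Given $N_k=h$, label the $h$ successes in random order. Any $r$ specified successes all fall in the second half of the tosses, or of the time interval, with probability at most $2^{-r}$. Put $m=m_{k-1}$. If $N_{k-1}<m$, then some $h-m+1$ successes all fall in the second half. Therefore

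$$P_x(N_{k-1}<m\mid N_k=h)\le\binom h{m-1}2^{-(h-m+1)}\le(2h)^{m-1}2^{-h}.$$

Since $\tau=k$ implies $N_{k-1}<m$, we obtain

$$\int x f_{kh}\,d\nu\le C\,2^{-\alpha k}(2h)^{m_L}2^{-h}. \tag{16}$$

This also holds for $k=0$. In the beta case there is no such term, because $m_0=2$. In the gamma case the integral is at most $C\int x^{h-\sigma}e^{-2x}dx/h!\le C2^{-h}$.

Now sum (16) over $h>\alpha(L-k)+L^{2/3}$. For large $L$, the ratio of consecutive bounds is at most $\frac12e^{m_L/L^{2/3}}\le\frac34$. Summing also over $k\le L$ gives

$$\int xO_L\,d\nu\le C(L+1)(CL)^{m_L}\,2^{-\alpha L-L^{2/3}}.$$

This is $o(2^{-\alpha L})$, since $m_L\log L=o(L^{2/3})$. $\square$

### A.3. Error and number of atoms

Let the $K$th term belong to pass $L$, with $L$ large. The retained terms with $k=L$ are those with $h_0\le h\le L^{2/3}$, for some integer $h_0\ge m_L$; this set may be empty. Put

$$\mathcal E=\{\tau<L\}\cup\{\tau=L,\ N_L\ge h_0\},\qquad y=\min\{m_{L-1}2^{1-L},\ h_02^{-L}\}.$$

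Then $2^{-L}\le y\le m_L2^{1-L}$, and

$$P_x(\mathcal E)-O_{L-1}(x)-O_L(x)\le F_K(x)\le P_x(\mathcal E). \tag{17}$$

We use the Chernoff bounds in the following form. Let $g(v)=v-1-\log v$, and let $N$ be binomial or Poisson with mean $vr$. Then $P(N\le r)\le e^{-rg(v)}$ for $v>1$, and $P(N\ge r)\le e^{-rg(v)}$ for $v<1$.

*The error.* The event $\mathcal E$ contains both $\{N_{L-1}\ge m_{L-1}\}$ and $\{N_L\ge h_0\}$. Use whichever of them attains the minimum defining $y$. For $v>1$ this gives $P_{vy}(\mathcal E^c)\le e^{-m_{L-1}g(v)}$. Splitting the integral at $x=1/2$,

$$\int_{x>y}xP_x(\mathcal E^c)\,\nu(dx)\le Cy^\alpha\int_1^\infty v^{-\sigma}e^{-m_{L-1}g(v)}dv+Ce^{-g(1/(2y))}=o(y^\alpha),$$

by dominated convergence. With (17) and Lemma 1, we conclude that

$$\varepsilon_K\le(1+o(1))\int_0^yx\,\nu(dx)\le Cy^\alpha. \tag{18}$$

Since $K\le|D_L|\le\alpha L^2/2+O(L^{5/3})$, we have $L\ge(1-o(1))\sqrt{2K/\alpha}$. The first statement in (10) follows from (18) and $y\le m_L2^{1-L}$.

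*The number of atoms.* Let $x=vy$ with $v<1$. We have

$$P_x(\mathcal E)\le\sum_{k<L}P_x(N_k\ge m_k)+P_x(N_L\ge h_0).$$

Because $m_{k+1}\le\frac32m_k$,

$$\frac{\mathbb E_xN_k}{m_k}\le v\,(3/4)^{L-1-k}\quad(k<L),\qquad\frac{\mathbb E_xN_L}{h_0}\le v.$$

Markov's inequality bounds each probability by the corresponding ratio, so $P_x(\mathcal E)\le5v$. For fixed $v$ and fixed $L-k$, each probability tends to zero by the Chernoff bound. Apply dominated convergence first to the sum, and then to the integral against $v^{-1-\sigma}dv$ on $(0,1)$. This gives $\int_0^yP_x(\mathcal E)\,\nu(dx)=o(y^{-\sigma})$. By (17),

$$I_K\le\nu([y,\infty))+o(y^{-\sigma}).$$

Fix $\delta\in(0,1)$. The mass $\nu([(1-\delta)y,y))$ is at least a positive multiple of $y^{-\sigma}$, so eventually $I_K\le\nu([(1-\delta)y,\infty))$. Hence

$$\varepsilon^*(I_K)\ge\int_0^{(1-\delta)y}x\,\nu(dx)\sim(1-\delta)^\alpha\int_0^yx\,\nu(dx).$$

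Combine this with (18) and let $\delta\downarrow0$. Since $\varepsilon_K\ge\varepsilon^*(I_K)$ always holds, the second statement in (10) follows. $\square$

## B. Two lemmas for Theorems 2 and 4

Put $p=-\log(1-x)$ in the beta case and $p=x$ in the gamma case, so that $e_s(x)=e^{-sp}$. For a signed measure $D$, write $\widehat D=\int e^{-sp}D(ds)$. In both cases,

$$x\int_{s\ge b}e_s(x)\,\lambda(ds)=e_b(x),\qquad b\in\mathcal S. \tag{19}$$

We use Descartes' rule of signs for Laplace transforms (Pólya & Szegő, 1976, Part V). Suppose that $D\ne0$, that $\widehat D$ converges absolutely for $p>0$, and that $[0,\infty)$ splits into $m+1$ consecutive intervals on each of which $D$ has one sign. Then $\widehat D$ has at most $m$ zeros in $p>0$, counted with multiplicity. Here and below, an interval may be empty or a single point.

**Lemma 2** *Let $F=\sum_{i=1}^Kw_ix^{n_i}e_{b_i}(x)$, with parameters as in (3). Let $U=x\int e_s(x)\rho(s)\lambda(ds)$, where $\rho$ is bounded and nonnegative. Then $U-F$ changes sign at most $2K$ times.*

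*Proof.* Say that $D$ has *type $j$* if $\mathcal S$ splits into $2j+1$ consecutive intervals on which $D$ is alternately nonnegative and nonpositive, starting with nonnegative. Subtracting a point mass raises the type by at most one.

If $D$ has type $j$, then so does $\Psi\lambda$, where $\Psi(s)=D([0,s])$. Indeed, $\Psi\ge0$ on the first interval. It is nonincreasing on each nonpositive interval, and nondecreasing on the interval that follows. The set $\{\Psi<0\}$ therefore meets each such pair of intervals in a single interval. Moreover, (19) gives $\widehat D=x\,\widehat{\Psi\lambda}$.

Start with $\Delta_1=\rho\lambda-\sum_{n_i=1}w_i\delta_{b_i}$, and define

$$\Delta_{l+1}(ds)=\Delta_l([0,s])\,\lambda(ds)-\sum_{n_i=l+1}w_i\delta_{b_i}(ds).$$

These measures grow at most polynomially, so their transforms converge. For $n=\max_in_i$, we have $U-F=x^n\widehat{\Delta_n}$, and $\Delta_n$ has type $K$. Descartes' rule completes the proof. $\square$

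The next lemma estimates a Blaschke product whose zeros have the clustering used in rational approximation since (Newman, 1964). Fix $\beta\in(0,1]$, and let $\zeta_0>0$. For an integer $M$, put

$$T=\pi\sqrt{M/\beta},\qquad t_i=\pi\sqrt{i/\beta},\qquad\zeta_i=\zeta_0e^{t_i},\qquad Z(\zeta)=\prod_{i=1}^M\frac{\zeta-\zeta_i}{\zeta+\zeta_i}. \tag{20}$$

**Lemma 3** *For large $M$, with $C$ depending only on $\beta$:*

*(a) $|Z(\zeta_0e^t)|\le M^Ce^{-\beta t}$ for $t\le T-\log T$;*

*(b) $|Z(\zeta_0e^t)|\ge M^{-C}e^{-\beta t}$ if $0\le t\le T$ and $|t-t_i|\ge1/M$ for all $i$.*

*Proof.* For $t<0$, part (a) follows from $|Z|\le1$, so let $0\le t\le T$. We have

$$-\log|Z(\zeta_0e^t)|=\sum_if(t-t_i),\qquad f(u)=\log\coth(|u|/2).$$

The function $f$ is even and decreases in $|u|$, with $\int_{\mathbb R}f=\pi^2/2$. It satisfies $f(u)\le\log(1+2/|u|)$, and $f(u)\le4e^{-|u|}$ for $|u|\ge1$.

Let $\tilde f=\min\{f,f(1/M)\}$. The function $v\mapsto\tilde f(t-\pi\sqrt{v/\beta})$ is unimodal and bounded by $\log(1+2M)$. Its sum over $v=1,\dots,M$ therefore differs from its integral over $[0,M]$ by $O(\log M)$. Replacing $\tilde f$ by $f$ changes that integral by $O(TM^{-1}\log M)=O(1)$. After a change of variable,

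$$\sum_i\tilde f(t-t_i)=\frac{2\beta}{\pi^2}\int_0^Tu\,f(t-u)\,du+O(\log M).$$

With the integral taken over all of $\mathbb R$, the first term on the right would equal $\beta t$. The part $u<0$ contributes $O(1)$. The part $u>T$ is nonnegative, and is $O(1)$ when $t\le T-\log T$.

Part (a) now follows from $f\ge\tilde f$. Part (b) follows because, under its hypothesis, $f(t-t_i)=\tilde f(t-t_i)$ for every $i$. $\square$

## C. The lower bound in Theorems 2 and 4

Let $F$ be any sum of $K$ terms of the form in (3). In (20) take $\beta=\alpha$, $M=2K+3$ and $\zeta_0=e^{-T}/3$. Put $\zeta=x/(2-x)$ in the beta case and $\zeta=x$ in the gamma case. Define

$$V(x)=\frac{x\,Z(\zeta)}{(x+\zeta_0)(1+x)}.$$

We claim that $V=x\int e_s(x)u(s)\lambda(ds)$ for a real function $u$ with $|u|\le CT$.

In the gamma case, $V/x$ is a real rational function. Its poles lie in the open left half-plane, and it is $O(x^{-2})$ at infinity. Since $|Z|=1$ on the imaginary axis, Laplace inversion gives

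$$|u(s)|\le\frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{|\zeta_0+\mathrm i\xi|\,|1+\mathrm i\xi|}\le CT.$$

In the beta case put $z=1-x$, so that $\zeta=(1-z)/(1+z)$. Then $V/x=Z/\{(1+\zeta_0-z)(2-z)\}$ is analytic on the closed unit disc, and $|Z|=1$ on its boundary. Its Taylor coefficients $u(s)$ satisfy

$$|u(s)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\xi}{|1+\zeta_0-e^{\mathrm i\xi}|}\le CT.$$

This proves the claim. Choose $a=CT$ with $a\ge\sup|u|$. By (19), the function $U=1+V/a$ has the form required in Lemma 2, with $\rho=1+u/a\ge0$.

Write $\zeta=\zeta_0e^t$, and consider the middle thirds of the $2K+2$ intervals $(t_i,t_{i+1})$. Each has length at least $\pi/(6\sqrt M)\ge1/M$, and lies at least that far from every node. The sign of $V$ alternates from one middle third to the next.

Suppose each middle third contained a point with $|1-F|<|V|/a$. At those points, $U-F=(1-F)+V/a$ would have the sign of $V$. It would then change sign at least $2K+1$ times, contradicting Lemma 2. Hence $|1-F|\ge|V|/a$ throughout some middle third.

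On that interval $\zeta_0\le x\le1/2$, so $|V|\ge|Z|/3$. Lemma 3(b) gives $|1-F|\ge M^{-C}e^{-\alpha t}$ there. Also, on the same interval,

$$x\,\nu(dx)\ge C^{-1}\zeta^\alpha dt=C^{-1}\zeta_0^\alpha e^{\alpha t}dt.$$

Integrating over it yields

$$\int x\,|1-F|\,d\nu\ge M^{-C}e^{-\alpha T}=M^{-C}e^{-\pi\sqrt{\alpha(2K+3)}}.$$

Since $\sqrt{2K+3}=\sqrt{2K}+O(1)$, both lower bounds follow. $\square$

## D. The upper bounds in Theorems 2 and 4

Take $M=K$ in the gamma case and $M=\lfloor K/2\rfloor$ in the beta case. In (20) take $\beta=\alpha/2$ and $\zeta_0=T^3e^{-T}$, so that $\alpha T=\pi\sqrt{2\alpha M}$. It suffices to construct a conjugate decomposition with $\varepsilon_K\le M^Ce^{-\alpha T}$.

Put $\kappa=1+1/T$ and $p_i=\zeta_i^{1/\kappa}$. Let $s_*=\lceil e^{2T}\rceil$, and let $\lambda_*$ be the restriction of $\lambda$ to $[0,s_*]$.

### D.1. A sum that stays below $\nu$

We find a positive measure $Q$ on $\mathcal S$, with at most $K$ atoms, such that $W=\widehat{\lambda_*}-\widehat Q$ is nonnegative for $p>0$ and vanishes to order at least two at $p_1,\dots,p_M$.

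*Gamma case.* The $2M$ functions $e^{-p_is}$ and $se^{-p_is}$ form a Chebyshev system on $[0,s_*]$. For such a system, a finite positive measure with full support has the same $2M$ integrals as a positive measure with $M$ atoms in the open interval. This is the lower principal representation (Karlin & Studden, 1966, Chapter II). Let $Q$ be this representation of $\lambda_*$.

The measure $\lambda_*-Q$ has type $M$. By Descartes' rule, $W$ has exactly the $M$ prescribed double zeros, and so does not change sign. It is positive for large $p$, because the atoms of $Q$ are at positive locations. Hence $W\ge0$.

*Beta case.* Start from $Q=\lambda_*$. While $Q$ has more than $2M$ atoms, choose $2M+1$ of them. They carry a nonzero signed measure $\Delta$ that annihilates the same $2M$ functions. By Descartes' rule, $\widehat\Delta$ has exactly the prescribed double zeros, so we may choose the sign of $\Delta$ to make $\widehat\Delta\ge0$.

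Subtract from $Q$ the largest multiple of $\Delta$ that leaves it nonnegative. This removes at least one atom, and preserves both $W\ge0$ and the prescribed zeros. The procedure ends with at most $2M\le K$ atoms.

In both cases write $Q=\sum_iw_i\delta_{b_i}$, and put $F=x\widehat Q=\sum_iw_i\,x\,e_{b_i}(x)$. By (19),

$$0\le1-F\le xW+e^{-s_*p}. \tag{21}$$

### D.2. The error of this sum

For real $p>0$, we have $\widehat Q\le\widehat{\lambda_*}\le1+1/p$. Hence $|W(p)|\le2(1+1/\operatorname{Re}p)$ in the right half-plane. In the sector $|\arg p|<\pi/(2\kappa)$ we have $|p|/\operatorname{Re}p\le T+1$, and so

$$\Big|\frac{p\,W(p)}{1+p}\Big|\le2(T+2).$$

The map $\zeta=p^\kappa$ sends this sector conformally onto the right half-plane. Dividing out the double zeros by the Schwarz lemma improves the bound to $2(T+2)|Z(p^\kappa)|^2$.

For $e^{-T}\le p\le T^{3/2}$ and large $T$, we have $p/e\le p^\kappa\le T^2$. Lemma 3(a) applies in this range. Since $x\le p$, it gives

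$$xW\le M^Ce^{-\alpha T}p^{-\alpha}.$$

In the same range, $e^{-s_*p}\le\exp(-e^T)$.

In the variable $p$, the measure $x\,\nu(dx)$ has density at most $Cp^{-\sigma}e^{-p/C}$. By (21) and $\alpha+\sigma=1$, the range above contributes at most

$$M^Ce^{-\alpha T}\int_{e^{-T}}^{T^{3/2}}\frac{dp}{p}+C\exp(-e^T)$$

to the error. Outside it, use $1-F\le1$. The range $p<e^{-T}$ contributes $O(e^{-\alpha T})$, and so does the range $p>T^{3/2}$. Altogether,

$$\int x(1-F)\,d\nu\le M^Ce^{-\alpha T}. \tag{22}$$

### D.3. Completion to an exact decomposition

For $s\ge0$, let $q_n(s)=\binom{s+n-1}{n-1}$ in the beta case and $q_n(s)=s^{n-1}/(n-1)!$ in the gamma case. Put $q_n(s)=0$ for $s<0$. Iterating (19) gives

$$x^n\int q_n(s-b)\,e_s(x)\,\lambda(ds)=e_b(x).$$

Choose an integer $n\ge e^T+2$, and set $F'=\frac{n-2}{n-1}F$. Then

$$1-F'=x^n\int e_s(x)\rho(s)\,\lambda(ds),\qquad\rho(s)=q_n(s)-\frac{n-2}{n-1}\sum_iw_i\,q_{n-1}(s-b_i). \tag{23}$$

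We check that $\rho\ge0$. In the gamma case, for $s>0$ and with $x_s=(n-2)/s$,

$$\frac{q_{n-1}(s-b)}{q_n(s)}=\frac{n-1}{s}\Big(1-\frac bs\Big)_+^{n-2}\le\frac{n-1}{n-2}\,x_s\,e_b(x_s).$$

In the beta case the ratio is zero for $b>s$. For $b\le s$, with $x_s=(n-2)/(s+n-2)$,

$$\frac{q_{n-1}(s-b)}{q_n(s)}=\frac{n-1}{s+n-1}\prod_{j=0}^{b-1}\frac{s-j}{s+n-2-j}\le\frac{n-1}{n-2}\,x_s\,e_b(x_s).$$

In both cases $\rho(s)/q_n(s)\ge1-F(x_s)\ge0$. For $s=0$ in the beta case, we use $F(1)\le1$, which holds by continuity.

In the beta case, (23) is already a countable sum of terms of the form in (3). In the gamma case, for $j-1<s\le j$ and $j=1,2,\dots$, substitute

$$e^{-sx}=e^{-jx}\sum_{h\ge0}\frac{(j-s)^hx^h}{h!}.$$

Integrating over $s$ turns (23) into a countable sum of the terms $x^{n+h}e^{-jx}$ with nonnegative weights.

List the terms of $F'$ first, followed by those of (23) with positive weight. This is a conjugate decomposition. Since $F-F'\le e^{-T}$, the bound (22) gives $\varepsilon_K\le M^Ce^{-\alpha T}$. This proves the upper bounds in (11) and (14). $\square$
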